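# GPU Rental Pricing with Jobs of Any Size: Approximation Schemes, PSPACE-Hardness, and a Tight Ex-Ante Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A vendor rents out $B$ GPUs by posting price menus to customers with random values, GPU demands and job durations. Yu, Zhang, Zheng and Kandasamy gave policies for this problem whose guarantees vanish as the largest job approaches $B$. We treat jobs of any size. Our main result is a $(1-\varepsilon)$-approximation to the optimal adaptive policy under arbitrary time-varying demand, with no extra capacity and no regularity assumption. On inputs of length $I$ it takes time $I^{O_\varepsilon(\log B)}$, and it takes polynomial time when job sizes are powers of two. Some restriction is necessary for polynomial time: we prove that the optimal revenue is PSPACE-hard to approximate within a constant factor. Finally, for stationary demand, we show that the ex-ante menu with a minimum job size earns $3/10$ of the ex-ante benchmark in the long run, and that no adaptive policy guarantees more. The same argument gives an optimal stationary contention resolution scheme for the knapsack.

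## 1 Introduction

A GPU cluster may host a single-GPU experiment next to a training run that needs most of its machines. Each rental ties up capacity for a while, so the right price for a job depends on when the running jobs will finish. Yu et al. [1] formalized this as a posted-price problem with capacity $B$ and durations up to $L$. Its exact dynamic program (DP) has $\binom{B+L}{L}$ states.

*Limits of ex-ante pricing.* Their alternative is a convex program (CP) that enforces capacity in expectation. If no job exceeds $\rho B$, their throttled CP menu earns a $(1-\rho)/4$ fraction of the CP value, and a slackened variant does better for small $\rho$. Both guarantees vanish as $\rho\to1$, and their tightness was left open.

**This work.** We ask two questions without assuming that jobs are small. How close can an efficient algorithm come to the optimal policy? How much of the CP value can be earned at all?

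### 1.1 Summary of our results and methods

**Adaptive pricing (§2).** Demand may vary arbitrarily over time, and the benchmark is the optimal adaptive policy.

*Hardness results.* Approximating the optimal revenue within some constant is PSPACE-hard (Thm. 1). Randomness is essential here. With deterministic arrivals the problem is a case of unsplittable flow on a path, which has a polynomial-time approximation scheme (PTAS) [2].

*Methods.* We solve a DP whose state is a streaming sketch of the running jobs. It loses an arbitrarily small fraction of the revenue (Thm. 2). It is quasi-polynomial when $B$ is polynomial, and it is a PTAS for power-of-two sizes or a fixed number of sizes. It also yields a polynomial-time $(1/2-\varepsilon)$-approximation for every instance (Cor. 1).

**Static pricing (§3).** Demand is stationary, and the benchmark is the CP.

*Hardness results.* No policy guarantees more than $3/10$ of the CP value (Thm. 3).

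*Methods.* One static menu attains $3/10$: post the CP prices and refuse jobs below a minimum size (Thm. 4).

**Related work.** For equal job sizes, Levi and Radovanović [3] obtain half of the fluid bound, and static prices obtain $15/19$ of the dynamic optimum [4, 5]. For arbitrary sizes without reuse, Jiang, Ma and Zhang [6] prove that the ex-ante factor is $1/(3+e^{-2})\approx0.319$. Our Theorem 3 adapts their hard instance, and our Lemma 5 uses their division of occupancy into three ranges.

The closest result to §3 is by Aminian, Niazadeh and Nuti [7]. They give a $1/4$-selectable stationary online contention resolution scheme (S-OCRS) for the knapsack, which applies to reusable capacity under stationary Poisson arrivals. They also show that no S-OCRS exceeds $3/10$. Theorem 5 closes this gap.

Papadimitriou et al. [8] proved PSPACE-hardness of approximating the optimal online policy for bipartite matching. We start from the same problem of Condon et al. [9], but must encode it in a single resource.

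Our algorithm borrows several tools. Discarding jobs to create slack comes from offline unsplittable flow [10]. The tree in our sketch is a q-digest [11], filled from the top and stored by its shape as in [12]. Sampling at several scales is standard for sliding windows [13], as is the martingale analysis of sampling under adaptive inputs [14].

## 2 Adaptive pricing

**Model and objective.** We use the rental model of [1]. In periods $t=1,\dots,T$, independent customers $(V_t,N_t,\Lambda_t)\sim D_t$ arrive, with size $N_t\le\overline N\le B$ and duration $\Lambda_t\le L$. Before seeing the customer, the vendor posts a menu $p_t(n,\lambda)\in[0,\infty]$.

A job from period $\tau$ has *last slot* $d=\tau+\Lambda_\tau-1$. It is *active at $t$* if $\tau<t\le d$. Let $U_t$ be the total size of served jobs active at $t$. Customer $t$ is served, and pays the posted price, if
$$V_t\ge p_t(N_t,\Lambda_t)\quad\text{and}\quad U_t+N_t\le B.$$
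OPT is the best expected revenue of an adaptive policy. An empty period is modeled by a customer of value zero and duration one.

In this section each $D_t$ has finite support, listed explicitly in binary, and $I$ is the input length. Write $w_{t,n,\lambda}=\Pr[N_t=n,\Lambda_t=\lambda]$.

**Hardness result.**

**Theorem 1** (PSPACE-hardness of approximation). *For every integer $\kappa\ge1$ there is a constant $\alpha<1$ such that computing a number in $[\alpha\,\mathrm{OPT},\mathrm{OPT}]$ is PSPACE-hard, even when $\overline N\le B/\kappa$.*

Appendix B.1 contains the proof. Tiny jobs store a truth assignment in the low-order bits of the occupancy. A chain of seven large jobs then tests one random clause.

### 2.1 A sketched dynamic program

Fix $\varepsilon\in(0,1/3]$ and let $k=\lceil16\varepsilon^{-1}\ln(1/\varepsilon)\rceil$. A *residual* is a positive integer obtained by subtracting at most $k+1$ request sizes from $B$, with repetition allowed. The set of *scales* is
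$$\mathcal S=\{0\}\cup\{s\in\{1,2,4,\dots\}:\ s/2<r<(k+6)s\text{ for some residual }r\}.$$
Add empty periods so that $T\ge2$ is a power of two, and cap last slots at $T$. Set
$$q=\lceil2(k+3)\ln(T^2|\mathcal S|/\varepsilon)\rceil,\qquad K=(k+2)q.$$
Note that $q\ge\log_2T$.

**Digests.** Take the binary tree of dyadic intervals of $[T]$. Below each leaf $\{d\}$ attach an infinite path of nodes, also labeled $\{d\}$. A node *ends* at the largest slot in its label. A *digest* is a finite set of nodes closed under taking ancestors. To insert a *token* with key $d$, add the first missing node on the path from the root through leaf $\{d\}$. The key is then forgotten.

**Sketches.** The sketch at scale $s$ consists of a frontier $b$, a multiset $J$ of pairs (size, last slot), and a digest $\mathcal T$. Initially $b=0$ and both collections are empty. Period $t$ updates it in two steps.

1. Suppose a job $(n,d)$ is *recorded*. If $n>s$, the job is *big*, and we add it to $J$. Otherwise it is *small*. We round $qn/s$ to an adjacent integer, without bias and with fresh randomness, and insert that many tokens with key $d$.
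2. In every period, find the least $b'\ge\max\{b,t\}$ such that at most $k$ pairs and at most $K$ nodes end after $b'$. Set $b=b'$ and delete all other pairs and nodes.

The sketch is *live* in period $t$ if $b=t-1$ at the start of the period. Its *reading* is
$$\widehat U=\sum_{(n,d)\in J}n+\frac sq|\mathcal T|+s.$$
A size $n$ is *cleared* if some live sketch has $\widehat U+n\le B$.

**The policy.** In the *sketched problem*, the state $\sigma$ is the tuple of sketches. Only cleared sizes may be offered, and every buyer pays and is recorded. Its value satisfies $W_{T+1}=0$ and
$$W_t(\sigma)=W_{t+1}(\sigma^\emptyset)+\sum_{n\text{ cleared},\,\lambda}w_{t,n,\lambda}\max_p\,\Pr[V_t\ge p\mid n,\lambda]\,(p-\Delta_{n,\lambda}),\tag{1}$$
where $\Delta_{n,\lambda}=W_{t+1}(\sigma^\emptyset)-\mathbb E\,W_{t+1}(\sigma^{n,\lambda})$. Here $\sigma^{n,\lambda}$ and $\sigma^\emptyset$ are the next states with and without a sale, and $p=\infty$ contributes zero.

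Our policy posts the maximizing prices in (1). If some cleared size ever fails to fit in the real cluster, it stops selling for good.

**Theorem 2** (Guarantee of the sketched DP). *This policy earns at least $(1-4\varepsilon)\,\mathrm{OPT}$. It can be computed in time $(I/\varepsilon)^{O(k^2|\mathcal S|)}$.*

**Corollary 1** (Approximation schemes). *Fix $\varepsilon>0$ and an integer $c\ge1$.*

*(a) A $(1-\varepsilon)$-optimal policy can be computed in time $I^{O_\varepsilon(\log 2B)}$.*

*(b) It can be computed in polynomial time if every size has at most $c$ ones in binary, or if there are at most $c$ distinct sizes. The capacity and durations are unrestricted.*

*(c) For every instance, a $(1/2-\varepsilon)$-optimal policy can be computed in polynomial time.*

*Proof outline and intuition.* Skip each period of an optimal policy with probability $\varepsilon$. At any given time, either at most $k$ jobs are active, or skipping is likely to leave enough room to absorb the error of one sketch. So the sketched problem has value close to OPT.

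The DP might exploit rare underestimates. To prevent this we make underestimates polynomially unlikely, which takes $K=\Theta_\varepsilon(\log(T|\mathcal S|))$ tokens per scale. Listing their keys would give about $T^K$ states, but a digest has at most $4^{K+1}$ shapes. Appendices B.2 and B.3 give the proofs.

## 3 Static pricing

**Model.** Now $D_t=D$. As in [1], each conditional value distribution is continuous and regular, with finite mean and positive density on an interval. Let $p_{n,\lambda}(x)$ be the price that sells with probability $x$. The revenue curve $R_{n,\lambda}(x)=x\,p_{n,\lambda}(x)$ is concave, with $R_{n,\lambda}(0)=0$.

The slot-coupled benchmark of [1] is
$$\mathrm{UB}^\star=\max_{0\le x\le1}\Big\{\sum_{t,n,\lambda}w_{n,\lambda}R_{n,\lambda}(x_{t,n,\lambda}):\sum_{n,\lambda,\,\tau\le t<\tau+\lambda}w_{n,\lambda}\,n\,x_{\tau,n,\lambda}\le B\ \ \forall t\in[T]\Big\}.$$
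It satisfies $\mathrm{OPT}\le\mathrm{UB}^\star$ [1, Lemma 7]. Their stationary CP is
$$\mathrm{EA}=\max_{0\le x\le1}\Big\{\sum_{n,\lambda}w_{n,\lambda}R_{n,\lambda}(x_{n,\lambda}):\sum_{n,\lambda}w_{n,\lambda}\,n\lambda\,x_{n,\lambda}\le B\Big\}.\tag{2}$$

### 3.1 Limits of the ex-ante benchmark

**Theorem 3** (Upper bound for all policies). *For every $\eta>0$ there is a stationary instance with $\mathrm{OPT}\le(3/10+\eta)\,\mathrm{UB}^\star$ for all large $T$.*

See Appendix B.4. Since $3/10<1/(3+e^{-2})$, reuse strictly lowers the best ex-ante factor.

### 3.2 The CP menu with a minimum job size

Let $x$ solve (2). For $\theta\in[B]$, the static menu $p^\theta$ charges $p_{n,\lambda}(x_{n,\lambda})$ when $n\ge\theta$ and $\infty$ otherwise.

**Theorem 4** (Tight static guarantee). *For all job sizes and all $T>L$, some $\theta$ satisfies*
$$\mathrm{Rev}(p^\theta)\ge\frac3{10}(T-L)\,\mathrm{EA}\ge\frac3{10}\cdot\frac{T-L}{T+L}\,\mathrm{UB}^\star.$$

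*Proof outline and intuition.* Small jobs can shut out large ones while using almost no capacity. We weight the thresholds so that every size is admitted with total weight exactly one. Three counting inequalities show that the weights sum to at most $10/3$, up to an end-of-horizon term. Appendix B.5 gives the details.

**Theorem 5** (Optimal knapsack S-OCRS). *Let finitely many elements have sizes $n_e\in(0,B]$ and probabilities $x_e$, with $\sum_en_ex_e\le B$. There is a random set $S$ of total size at most $B$ such that, for every $e$,*
$$\Pr[e\in S]\ge\tfrac3{10}x_e,\qquad\Pr[e\in S\mid S\setminus\{e\}]\le x_e.$$

These conditions characterize $3/10$-selectable S-OCRSs, and no larger constant is possible [7]. The proof is in Appendix B.6.

## 4 Conclusion

Large jobs can put $70\%$ of the ex-ante revenue beyond the reach of every policy. Under stationary demand, one static menu secures the other $30\%$. The true optimum can be approached to any accuracy by pricing from a short sketch of the running jobs.

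*Limitations.* Theorem 1 uses exponentially large $B$. We do not know whether a PTAS exists for polynomial $B$ and arbitrary sizes. We also do not determine the exact ex-ante factor for time-varying demand, or for each fixed $\rho<1$. The exponents in Theorem 2 are too large for direct use. As in [1], distributions are known and customers do not split or pad their jobs.

# Appendix

## A Summary of our results

| Setting | Guarantee | Complexity or tightness |
|---|---|---|
| Any instance | $(1-\varepsilon)\,\mathrm{OPT}$ | Time $I^{O_\varepsilon(\log 2B)}$ |
| Power-of-two sizes, or few sizes | $(1-\varepsilon)\,\mathrm{OPT}$ | Polynomial time |
| Any instance | $(1/2-\varepsilon)\,\mathrm{OPT}$ | Polynomial time |
| Any instance | $\alpha\,\mathrm{OPT}$, for some $\alpha<1$ | PSPACE-hard |
| Stationary demand, $T\to\infty$ | $\frac3{10}\mathrm{UB}^\star$ from a static menu | Tight among all policies |

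## B Proofs

Auxiliary notation is local to each subsection.

### B.1 Proof of Theorem 1

We use the following result [9, Theorem 3.3], as restated in [8, Lemma 2.3]. The variables of a 3CNF formula are set in order, alternately by a player and by a fair coin. Let val be the largest expected fraction of satisfied clauses that the player can achieve. For some constant $\alpha_0<1$, approximating val within a factor $\alpha_0$ is PSPACE-hard. Random play shows that $\mathrm{val}\ge1/2$.

Number the variables $j=0,\dots,\nu-1$, and give variable $j$ the literals $2j$ and $2j+1$. Let $c_j$ be the fraction of clauses containing variable $j$, so $\sum_jc_j\le3$. Number the literal occurrences $e=1,2,\dots$ so that each clause occupies an interval $[e^-,e^+]$. Let $i(e)$ be the literal at occurrence $e$.

Choose an integer $H$ larger than $2\nu$ and than the number of occurrences. Set
$$u=4^\nu,\qquad B=100Hu+u-1.$$
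In each period, all possible customers will have the same value. Pricing therefore amounts to choosing which jobs to serve. We first take $\kappa=1$.

**Assignment phase.** Literal $i$ of variable $j$ has a *marker* job of size $2^i$ and value $c_j$. Variable $j$ uses periods $3j+1,3j+2,3j+3$.

- For a coin variable, one of its two markers arrives, chosen uniformly.
- For a player variable, both markers arrive in turn. A *guard* follows, with duration one, size $B-3\cdot4^j+1$ and value $c_j$.

Markers always fit. Earlier markers total at most $4^j-1$, so the guard fits exactly when at most one marker of $j$ was served. Hence a player variable yields at most $2c_j$.

**Test phase.** Measure time from the end of the assignment phase. A job is *released* one period after its last slot. Marker $i$ is released at time $12H-i+1$.

Group 0 below is a single job determined by a uniformly random clause. Groups 1–4 contain one job for each occurrence $e$, and groups 5–6 contain one for each literal $i$. The jobs in groups 1–6 arrive with certainty, in distinct periods.

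| Group | Arrival | Release | Size | Value |
|---|---|---|---|---|
| 0 | $1$ | $4H-e^+$ | $(60H+e^-)u$ | 8 |
| 1 | $2H+e$ | $6H+e$ | $(40H-e)u$ | 1 |
| 2 | $4H-e$ | $8H-e$ | $(60H+e)u$ | 8 |
| 3 | $6H+e$ | $10H+i(e)$ | $(30H+e)u$ | 1 |
| 4 | $8H-e$ | $12H-i(e)$ | $(70H-e)u$ | 8 |
| 5 | $10H+i$ | $13H$ | $(20H+i)u$ | 1 |
| 6 | $12H-i$ | $13H$ | $(80H-i)u+u-2^i$ | 8 |

**Lemma 1.** *Given the clause, the best revenue from the test phase is 35 if some literal of the clause has an unserved marker, and 34 otherwise.*

*Proof.* Markers total at most $u-1$, so they do not affect whether jobs in groups 0–5 fit. Choose $e$ in the clause. Serve group 0, job $e$ in groups 1–4, and job $i=i(e)$ in groups 5–6.

Each of these jobs is released by the arrival of the job two groups later. Consecutive jobs through group 5 total at most $100Hu$. The last two leave exactly $2^i-1$ GPUs, and at time $12H-i$ only markers $0,\dots,i$ can be active. So this selection is feasible, with value 35, exactly when marker $i$ is unserved. Omitting group 5 always gives 34.

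For the upper bound, observe that all jobs in any two consecutive groups share a slot. Thus each even group contributes at most one job, and groups 1, 3, 5 contribute at most 2, 3, 5 jobs. If an even group is missing, the revenue is at most $24+10=34$. Otherwise each odd group contributes at most one job, since two do not fit with a job from the next group.

Revenue above 34 therefore requires exactly one job from each group. Call their indices $e_1,\dots,e_4,i_5,i_6$. Consecutive jobs must fit together, which gives
$$e^-\le e_1,\qquad e_2\le e_1,\qquad e_3\le e_4,\qquad i_5\le i_6.$$
Any three consecutive jobs exceed $B$. So each is released by the arrival of the job two groups later, which gives
$$e_2\le e^+,\qquad e_1\le e_3,\qquad e_4\le e_2,\qquad i(e_3)\le i_5,\qquad i_6\le i(e_4).$$
Now $e_2\le e_1\le e_3\le e_4\le e_2$, so these indices equal one occurrence $e$ of the clause. Then $i_5=i_6=i(e)$, and marker $i(e)$ must be unserved. ∎

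Let $Q=34+\sum_{\text{coin}}c_j+2\sum_{\text{player}}c_j\le40$. We claim that $\mathrm{OPT}=Q+\mathrm{val}$. The vendor achieves this by playing optimally, serving the guards and the markers of false literals, and applying Lemma 1.

Conversely, any policy defines a strategy for the player. For a coin variable, the arriving marker names the false literal. For a player variable, the first served marker names it, with literal $2j$ as the default.

Call $j$ *deficient* if the marker of its false literal is unserved. A deficient variable earns at least $c_j$ less than its term in $Q$, and no variable earns more than its term. An unsatisfied clause with an unserved marker contains a deficient variable. Such clauses have total fraction at most $\sum_{j\text{ deficient}}c_j$. This proves the claim.

Since $\mathrm{OPT}\le41\le82\,\mathrm{val}$, the theorem holds for $\kappa=1$ with $\alpha=1-(1-\alpha_0)/82$.

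For general $\kappa$, raise the capacity to $\kappa B$. Prepend $\kappa-1$ jobs of size $B$ and value 500 that last for the whole horizon. Every test job has size above $B/6$. If $f\ge1$ of the new jobs are refused, the original jobs therefore earn at most $9+35\cdot6(f+1)<500f$. So it is optimal to serve all the new jobs, which only adds a constant to $Q$. ∎

### B.2 Proof of Theorem 2

Fix a scale. Among recorded jobs active at $t$, let $G_t$ be the number of big jobs, and let $Z_t$ be the number of tokens generated by the small jobs.

**Lemma 2.** *If $G_t\le k$ and $Z_t\le(k+1)q$, the sketch is live at $t$. Whenever it is live, $J$ lists exactly the active recorded big jobs, and*
$$Z_t\le|\mathcal T|\le\min\{K,Z_t+q\}.$$

*Proof.* Consider any moment before period $t$ at which $b\le t-1$. No pair with last slot at least $t$ has been deleted. A token with key at least $t$ occupies a node ending at or after $t$, so it has not been deleted either.

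Any other node of $\mathcal T$ ending at or after $t$ was added by a token with key below $t$. Its label thus contains both $t-1$ and $t$. There are at most $\log_2T\le q$ such nodes. This proves the second assertion.

Under the hypotheses of the first assertion, the same count shows inductively that $b'=t-1$ is admissible in every update before period $t$. Hence $b=t-1$ at the start of period $t$. ∎

Let $W$ be the value of the sketched problem from its initial state.

**Lemma 3.** *The policy earns at least $W-\varepsilon\,\mathrm{OPT}$.*

*Proof.* Couple the policy with an optimal run of the sketched problem. Until the policy stops, the recorded jobs are exactly the served jobs. Stopping requires a live sketch whose reading is below the total size of active recorded jobs. Scale 0 never has such a reading.

Fix $t$ and $s\ge1$. Let $Y_t$ be $q/s$ times the total size of recorded small jobs active at $t$. By Lemma 2, an underestimate implies
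$$Z_t\le K\quad\text{and}\quad Y_t>Z_t+q.\tag{3}$$
Put $\beta=1/(k+3)$. If $\xi$ is the unbiased rounding of $y\ge0$, then
$$\mathbb E\,e^{-\beta\xi}=e^{-\beta\lfloor y\rfloor}\big(1-(y-\lfloor y\rfloor)(1-e^{-\beta})\big)\le e^{-(1-e^{-\beta})y}.$$
Each rounding is drawn after its job is recorded. Conditioning period by period therefore gives
$$\mathbb E\exp\big((1-e^{-\beta})Y_t-\beta Z_t\big)\le1.$$
On the event (3), the exponent is at least
$$(\beta-\beta^2/2)(Z_t+q)-\beta Z_t\ge\beta q-\beta^2(K+q)/2=\frac q{2(k+3)}.$$
By Markov's inequality, (3) has probability at most $\varepsilon/(T^2|\mathcal S|)$. By a union bound, the policy stops with probability at most $\varepsilon/T$.

Whether it has stopped by period $t$ is independent of customer $t$. Any menu has expected payment at most OPT in that period, because selling only in period $t$ is a feasible policy. Each period thus loses at most $(\varepsilon/T)\,\mathrm{OPT}$. ∎

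**Lemma 4.** $W\ge(1-3\varepsilon)\,\mathrm{OPT}$.

*Proof.* Backward induction shows that $W$ bounds the revenue of every policy in the sketched problem, even a randomized one that is told all past types. We construct such a policy.

Simulate a deterministic optimal rental policy $\pi^\star$ on the same customers. *Skip* each period independently with probability $\varepsilon$, offering nothing. In other periods, post the prices of $\pi^\star$ for sizes that are cleared and fit in the simulated cluster. The simulation itself ignores skipping and clearing. Every recorded job is then an unskipped job served by $\pi^\star$.

Condition on all customer types. For the analysis, draw the rounding of every job at every scale where it is small, whether or not the job is recorded. Suppose $\pi^\star$ serves a job of size $n_0$ at time $t$. It suffices to show that $n_0$ is cleared with probability at least $1-2\varepsilon$, since the decision to skip period $t$ is independent of this event.

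Let $A$ be the jobs of $\pi^\star$ active at $t$, and let
$$F=B-n_0-\sum_{j\in A}n_j\ge0.$$
If $|A|\le k$, scale 0 clears $n_0$. Assume that $|A|>k$.

*Choosing a scale.* Define $f(s)=\sum_{j\in A}\min\{n_j/s,1\}$. Let $s_0$ be the least power of two with $f(s_0)\le k$. Since $f(1)>k$ and $f(s/2)\le2f(s)$, we have $f(s_0)>k/2$.

Let $s$ be the largest power of two not exceeding $\max\{s_0,F/3\}$. Then $f(s)\le k$ and $F<6s$. Moreover, $F\ge3s$ or $s=s_0$.

We check that $s\in\mathcal S$. Let $A$ contain $g$ big jobs at this scale, and let its small jobs have total size $P$. Then $g+P/s\le k<|A|$, so $P>0$ and $g\le k-1$. Thus $r=F+P$ is a residual, and $r<(k+6)s$. If $F\ge3s$, then $r>s/2$. If $s=s_0$, then $k<f(s/2)\le g+2P/s$, so again $r\ge P>s/2$.

*Creating room.* Let $E_1$ be the event that $F$ plus the total size of skipped jobs in $A$ is at least $3s$. It is certain if $F\ge3s$. Otherwise $s=s_0$. The sum of $\min\{n_j/s,1\}$ over skipped jobs then has mean
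$$\mu>\varepsilon k/2\ge8\ln(1/\varepsilon)>8.$$
By the Chernoff bound, it exceeds $\mu/2>3$ except with probability $e^{-\mu/8}\le\varepsilon$. Hence $\Pr[E_1]\ge1-\varepsilon$.

*Bounding the reading.* Let $Z'$ count the tokens of the unskipped small jobs in $A$. Given the skips, its mean $Y'$ is $q/s$ times their total size, so $Y'\le kq$. The rounding errors are independent, have absolute value at most one, and have total variance at most $Y'$. By Bernstein's inequality, the event $E_2=\{Z'\le Y'+q\}$ fails with probability at most
$$\exp\Big(-\frac{q^2}{2(kq+q/3)}\Big)\le\varepsilon.$$

On $E_1\cap E_2$ we have $G_t\le k$ and $Z_t\le Z'\le(k+1)q$. By Lemma 2, the sketch is live and $|\mathcal T|\le Y'+2q$. Therefore
$$\widehat U\le\sum_{j\in A\text{ unskipped}}n_j+3s\le\sum_{j\in A}n_j+F=B-n_0.$$
So $n_0$ is cleared. ∎

Lemmas 3 and 4 give the revenue guarantee.

For the running time, a sketch has at most $T+1$ frontiers and $(IT+1)^k$ multisets $J$. A digest is determined by its shape as a binary tree, so the Catalan bound gives at most $4^{K+1}$ digests. Since $K=O(k^2\log(I/\varepsilon))$, each sketch has $(I/\varepsilon)^{O(k^2)}$ states.

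A transition has at most $2^{|\mathcal S|}$ rounding outcomes. Each maximum in (1) is attained at a support value or at $\infty$. The residuals can be listed in time $I^{O(k)}$. Backward induction thus takes the stated time. ∎

### B.3 Proof of Corollary 1

In each part we apply Theorem 2 and rescale $\varepsilon$.

(a) Every scale is below $2B$, so $|\mathcal S|\le\log_2B+3$.

(b) With $c$ distinct sizes there are at most $(k+2)^c$ residuals, and each contributes $O(\log k)$ scales.

Now suppose each size has at most $c$ ones. A sum $y<B$ of at most $k+1$ sizes has at most $g=c(k+1)$ ones. Let $i$ be the highest bit where $y$ and $B$ differ. They agree above $i$, so $i$ is one of the $g+1$ highest ones of $B$. Also $y\bmod2^i\le2^i-2^{i-g}$, which gives
$$2^{i-g}\le B-y<2^{i+1}.$$
Each choice of $i$ contributes $O(g)$ scales, so $|\mathcal S|=O(g^2)$.

(c) We use the standard split into small and large jobs, here at $B/(2k+2)$. A policy restricted to either class can simulate an optimal policy, so $\mathrm{OPT}\le\mathrm{OPT}_{\rm small}+\mathrm{OPT}_{\rm large}$.

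For the small class every residual is at least $B/2$, so $|\mathcal S|=O(\log k)$. For the large class fewer than $2k+2$ jobs are ever active, so the exact DP has $I^{O(k)}$ states. Use the class with the larger computed DP value. By Lemmas 3 and 4, the revenue is at least $(1/2-3\varepsilon)\,\mathrm{OPT}$. ∎

### B.4 Proof of Theorem 3

Take an integer $m\ge10$ and let $B=2m^2$. Each type below has value uniform on $[v,(1+1/m)v]$.

| Type | Size | Duration | Probability | $v$ |
|---|---|---|---|---|
| unit | $1$ | $m^2$ | $1/m$ | $m/3$ |
| half | $m^2+1$ | $m$ | $2/m$ | $m-1$ |
| full | $B$ | $1$ | $1/m$ | $m$ |
| filler | $1$ | $1$ | $1-4/m$ | $1/m$ |

The first three types have total load $B+3m+2\le(1+2/m)B$. Selling to each with probability $m/(m+2)$ is therefore feasible ex ante. Hence $\mathrm{UB}^\star\ge(10/3-O(1/m))T$.

Fix any policy and count each sale at $v$. This understates its revenue by a factor of at most $1+1/m$. Let $X_t$ and $Y_t$ indicate that a unit job and a half job, respectively, are active at $t$. At most one half job is active at a time.

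Call a unit job an *opener* if it is served when $X_t=0$. There are at most $z=T/m^2+1$ openers. The expected revenues from full, half, unit and filler jobs are at most
$$\mathbb E\sum_t(1-X_t)(1-Y_t),\qquad\mathbb E\sum_tY_t+m,\qquad\tfrac13\mathbb E\sum_tX_t+\tfrac{zm}3,\qquad\tfrac Tm.$$

A half job can be served only when $Y_t=0$. Those served when $X_t=1$ thus contribute at most $2\,\mathbb E\sum_tX_t(1-Y_t)$ to $\mathbb E\sum_tX_tY_t$. One served when $X_t=0$ contributes only if an opener arrives while it is active, so these contribute at most $zm$ in total. Hence
$$\mathbb E\sum_tX_t\le3\,\mathbb E\sum_tX_t(1-Y_t)+zm.$$
Since $(1-X_t)(1-Y_t)+Y_t+X_t(1-Y_t)=1$, the four revenues sum to at most $T+O(T/m+m)$. Take $m$ large, and then $T$ large. ∎

### B.5 Proof of Theorem 4

**Lemma 5.** *Let $\mu$ be a finite measure with finite support in $[0,B]$, with $\mu\{0\}\le1$ and $\int u\,d\mu\le B$. Let $\delta\ge0$. For $b\in(0,B/2)$, define the low, middle and high masses*
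$$\ell=\mu(0,b),\qquad m=\mu(b,B-b),\qquad h=\mu(B-b,B].$$
*Suppose that for all but finitely many $b$ with $\ell>0$ there are $m_1,A\ge0$ such that*
$$\ell+m_1\le1,\qquad m\le m_1+A(1-\ell),\qquad A\ell\le m_1+h+\delta.\tag{4}$$
*Then $\mu[0,B]\le10/3+\delta$.*

*Proof.* Ignore the exceptional $b$, and those for which $b$ or $B-b$ is an atom. We show that $N=\mu(0,B]=\ell+m+h$ is at most $7/3+\delta$.

Suppose $\ell-h>1/3+\delta$ for some $b$. Then $1/3<\ell\le1$, and $z=1-\ell+h+\delta$ is below $2/3$. By (4) we have $A\le z/\ell$, and so
$$N\le1+h+\frac{(1-\ell)z}\ell\le\ell+\frac z\ell<\ell+\frac2{3\ell}\le\frac73.$$
The last step follows from convexity on $[1/3,1]$.

Otherwise $\ell-h\le1/3+\delta$ for almost every $b$. Integrating gives
$$\frac B2\Big(\frac13+\delta\Big)\ge\int_0^{B/2}(\ell-h)\,db=\int_{(0,B]}\Big(\frac B2-u\Big)d\mu\ge\frac{BN}2-B.$$
Hence $N\le7/3+\delta$. ∎

**Weighting the thresholds.** Let $P_\theta$ be the law of $U_t$ under $p^\theta$, averaged over $t\in[T]$. Choose weights $M_\theta\ge0$ so that
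$$\sum_{\theta\le n}M_\theta P_\theta[0,B-n]=1\qquad\text{for every }n\in[B].\tag{5}$$
This can be done in increasing order of $n$. The earlier terms sum to at most one by the equation for $n-1$, and $P_n[0,B-n]>0$ because $U_1=0$.

Put $M=\sum_\theta M_\theta$ and $\mu=\sum_\theta M_\theta P_\theta$. Customer $t$ is independent of $U_t$. So for $n\ge\theta$, the menu $p^\theta$ serves $Tw_{n,\lambda}x_{n,\lambda}P_\theta[0,B-n]$ jobs of type $(n,\lambda)$ in expectation. By (5),
$$\sum_\theta M_\theta\,\mathrm{Rev}(p^\theta)=T\cdot\mathrm{EA}.\tag{6}$$

Define $a_n=\sum_\lambda w_{n,\lambda}x_{n,\lambda}(\lambda-1)$. Under $p^\theta$, the time-averaged expected number of active jobs of size $n\ge\theta$ is at most $a_nP_\theta[0,B-n]$. Thus $\int u\,d\mu\le\sum_nna_n\le B$. Taking $n=B$ in (5) gives $\mu\{0\}=1$.

**Verifying (4).** Fix a noninteger $b$ with $\ell>0$, so that $b>1$. Let $m_1$ be the middle mass contributed by thresholds $\theta<b$. Call sizes in $(b,B-b)$ *medium*, and let $A$ be the sum of $a_n$ over them.

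First, low occupancies occur only when $\theta<b$. A job of size $\lfloor b\rfloor$ fits at every low or middle occupancy. Equation (5) for that size gives $\ell+m_1\le1$.

Second, a medium size $n$ fits at every low occupancy. Thresholds $\theta>b$ therefore contribute at most $1-\ell$ to its equation (5). Under those thresholds, a middle occupancy requires an active medium job. Hence $m-m_1\le A(1-\ell)$.

Third, fix $\theta<b$ and tag each medium job served at a low occupancy. While a tagged job is active, the occupancy exceeds $b$, so no other job is tagged. The active intervals of tagged jobs are thus disjoint, and at most $L$ of their periods lie beyond $T$. Their expected total length is $TA\,P_\theta(0,b)$. It follows that
$$A\,P_\theta(0,b)\le P_\theta(b,B]+L/T.$$
Summing with weights $M_\theta$ gives $A\ell\le m_1+h+ML/T$.

Lemma 5 now gives $M\le10/3+ML/T$. Together with (6), this proves the first inequality of the theorem.

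**Comparing the benchmarks.** Let $(x_t)$ be feasible for $\mathrm{UB}^\star$. The expected load in any slot after $T$ is at most the load in slot $T$. Summing over all slots gives
$$\sum_{t,n,\lambda}w_{n,\lambda}\,n\lambda\,x_{t,n,\lambda}\le(T+L)B.$$
So $\frac1{T+L}\sum_tx_t$ is feasible for (2). Concavity and $R_{n,\lambda}(0)=0$ give $\mathrm{UB}^\star\le(T+L)\,\mathrm{EA}$. ∎

### B.6 Proof of Theorem 5

Discard elements with $x_e=0$. By compactness we may assume that every $x_e<1$.

For a set $E$ of elements, let $P_E$ include each $e\in E$ independently with probability $x_e$, conditioned on feasibility. Say that $e$ *fits* $S$ if $S\cup\{e\}$ is feasible. For $e\in E$, the probability that $e\in S$ given $S\setminus\{e\}$ is $x_e$ if $e$ fits, and zero otherwise. Every mixture of these laws therefore satisfies the second condition of the theorem.

Build a measure in stages, starting with $E$ equal to all elements. Add weight to $P_E$ until, for some $e\in E$, the accumulated mass of sets that $e$ fits reaches one. Remove $e$ and repeat. Every stage ends because $P_E(\emptyset)>0$.

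In the final measure, the sets containing $e$ have mass exactly $x_e$. Let $\mu$ be the induced measure on total size. Then $\int u\,d\mu\le B$. The last element removed fits $\emptyset$ in every stage, so $\mu\{0\}\le1$.

Fix $b$ with $\ell>0$ such that neither $b$ nor $B-b$ is the size of a set. Call a stage *early* if $E$ contains an element smaller than $b$. Let $m_1$ be the middle mass from early stages. Let $A$ be the sum of $x_e$ over the medium elements that survive the early stages. We verify (4) with $\delta=0$.

- Low sets occur only in early stages. The last element smaller than $b$ to be removed fits every low or middle set from those stages. So $\ell+m_1\le1$.
- Each surviving medium element $e$ fits every low set, so the later sets containing it have mass at most $x_e(1-\ell)$. Every later middle set contains such an element. So $m-m_1\le A(1-\ell)$.
- For a low set $S$ and a surviving medium element $e$, the set $S\cup\{e\}$ is middle or high. Its early mass is $x_e/(1-x_e)\ge x_e$ times that of $S$. It also determines the pair $(S,e)$, since $e$ is its only element larger than $b$. So $A\ell\le m_1+h$.

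By Lemma 5, the total mass is at most $10/3$. Normalizing gives the required distribution. ∎
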